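\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{Distributed Non-Bayesian Learning in Games without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study agents who repeatedly play a convex game with an unknown parameter from a finite set, and who pool their beliefs over a network. Huang, Lei and Hong obtained convergence to the true Nash equilibrium by assuming that every wrong parameter is detectable at every strategy profile. Without this assumption their algorithm can fail from every initial point. We add unilateral trials whose lengths are set by the beliefs, and prove that play converges almost surely to the true equilibrium with no identifiability assumption. Their decay exponent for wrong beliefs is retained. For strongly convex games with contracting best responses and regular noise, we also determine the optimal rates. If some wrong parameter mimics the truth at the equilibrium but calls for different play, a regularly decreasing almost sure rate $q_n$ is attainable if and only if $\sum_n q_n^2=\infty$, and the best expected cumulative squared error is of order $\log n$. The lower bounds also cover centralized procedures. If there is no such parameter, the same algorithm converges geometrically.
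\end{abstract}

\section{Introduction}
Firms facing an unknown demand and drivers facing unknown delays have to learn their environment while they compete in it. Their only data are often their own realized costs. These costs depend on the strategies in use, and the strategies depend on the current estimates. A wrong estimate can therefore lead to play that never refutes it.

When data do not depend on decisions, non-Bayesian social learning \cite{JMST} gives simple distributed estimators. Geometric averaging of beliefs rejects wrong hypotheses exponentially fast \cite{LJS,NOU}, and recent work allows heterogeneous and time-varying averaging rules \cite{ORC}. Huang, Lei and Hong \cite{HLH} brought this approach to games by coupling tempered posteriors with best responses. Their main result, Theorem 3 of \cite{HLH}, identifies the decay exponent of wrong beliefs and yields convergence to the true Nash equilibrium. It requires bounded log-likelihood ratios, and it requires each wrong parameter to be detectable by some agent at \emph{every} profile. Both requirements remain in the later work \cite{YLWH} on distributed optimization. Least-squares methods such as \cite{HH} rely on a linear parametrization instead.

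The second requirement excludes the feedback problem described above. That problem is classical in adaptive control \cite{BV} and pricing \cite{HKZ}. For games with a central Bayesian platform, Wu, Amin and Ozdaglar \cite{WAO} showed that learning may end at a wrong equilibrium. They also observed that, under convexity, a limit is a true equilibrium if the limiting belief is accurate near it, so that local exploration would expose a wrong limit. This observation is our starting point. To our knowledge it has not been turned into a distributed rule whose actual play converges, and the amount of exploration that convergence requires has not been determined.

Related questions have been settled in other models. Diminishing excitation is a standard device in adaptive control \cite{CG}. With one decision maker and finitely many actions, the optimal expected regret is logarithmic \cite{LR,ATA}, while almost sure regret can grow arbitrarily slowly \cite{CK}. Model-free methods for strongly monotone games \cite{BLM,BLZZ} use no parameter set, but their mean squared error bounds are of order $n^{-1/3}$ or, up to logarithms, $n^{-1/2}$.

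We keep the form of the belief and strategy updates of \cite{HLH}. Between updates, each agent tries a few points lying between its best response to its belief and its best responses to the individual parameters. The results are the following.
\begin{itemize}
\item Without identifiability, all played profiles converge almost surely to the true equilibrium, provided the best-response dynamics of the true game is globally asymptotically stable (Theorem \ref{t:strategy}). Likelihood ratios may be unbounded, the network may be directed, and step sizes need not be square summable.
\item The exponent of \cite{HLH} remains valid (Theorem \ref{t:true}). Tempering is no longer needed, so detectable wrong parameters are rejected exponentially fast in the number $n$ of rounds. The step sizes of \cite{HLH} only allow $\exp(-o(\sqrt n))$.
\item Under a contraction condition we obtain almost sure and expected rates for the strategies (Theorems \ref{t:as} and \ref{t:mean}), with matching lower bounds for arbitrary procedures (Theorem \ref{t:lower} and Corollary \ref{c:iff}).
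\end{itemize}

\noindent{\bf Notations}. The Euclidean norm is $\|\cdot\|$, and $\Delta(S)$ is the probability simplex over a finite set $S$. We write $W^k(i,j)$ for an entry of the $k$th power of $W$, and $D_{KL}$ for the Kullback--Leibler divergence. The letter $C$ stands for a finite constant that may change between occurrences and is deterministic unless stated otherwise.

\section{Problem Formulation}
Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex subset $\X_i$ of a Euclidean space. Let $\X=\prod_i\X_i$, and let $x_{-i}$ collect the choices of the other agents. The cost $u_i(x,\theta)$ depends on a parameter in a set $\Theta$ of size $M$, whose true value $\theta^*$ is unknown.

In each round the agents see the played profile $x$, and agent $i$ privately sees a realized cost $y_i$. Under $\theta$, given $x$ and the past, $y_i$ has mean $u_i(x,\theta)$ and density $f_i(\cdot|x,\theta)$ with respect to a fixed $\sigma$-finite measure $dy$. Costs of different agents may be correlated. Agent $i$ knows only its own $u_i$ and $f_i$. Probabilities refer to $\theta^*$ unless indicated.

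\begin{assumption}\label{a:lik}
Each $f_i(y|x,\theta)$ is continuous in $x$, and the set $\{y:f_i(y|x,\theta)>0\}$ does not depend on $\theta$.
\end{assumption}
\begin{assumption}\label{a:cvx}
Each $u_i(\cdot,\theta)$ is continuous on $\X$ and strictly convex in $x_i$.
\end{assumption}
For a nonzero vector $\lambda\in[0,1]^\Theta$, put
\[\BR_i(x_{-i},\lambda)=\arg\min_{x_i\in\X_i}\sum_\theta\lambda(\theta)u_i(x_i,x_{-i},\theta).\]
This map is single-valued, continuous, and unchanged when $\lambda$ is rescaled. We write $\BR_i(x_{-i},\theta)$ for a point mass at $\theta$, and $\BR(x,\theta)$ for the profile of these responses. The Nash equilibria under $\theta$ are the fixed points of $\BR(\cdot,\theta)$. They exist by Brouwer's theorem.

The analysis in \cite{HLH} uses two further conditions:
\begin{gather}
\sup_{i,x,y,\theta,\theta'}\left|\log\frac{f_i(y|x,\theta)}{f_i(y|x,\theta')}\right|<\infty,\tag{B}\label{B}\\
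\forall\theta\ne\theta^*\ \ \exists i\ \ \forall x\in\X:\quad D_i(x,\theta):=D_{KL}\big(f_i(\cdot|x,\theta^*)\,\|\,f_i(\cdot|x,\theta)\big)>0.\tag{I}\label{I}
\end{gather}
None of our theorems assumes \eqref{I}, and \eqref{B} appears only in the bounds in expectation. We measure information by the squared Hellinger distance
\[H_i(x,\theta)=1-\int\sqrt{f_i(y|x,\theta^*)f_i(y|x,\theta)}\,dy\in[0,1].\]
It is continuous in $x$ by Scheff\'e's lemma, and it is positive wherever $u_i(x,\theta)\neq u_i(x,\theta^*)$. By compactness, for every $\eta>0$ there is $\eta'>0$ such that
\begin{equation}\label{modulus}
H_i(x,\theta)\le\eta'\ \Longrightarrow\ |u_i(x,\theta)-u_i(x,\theta^*)|\le\eta .
\end{equation}

Let $x^*$ be an equilibrium under $\theta^*$. It splits $\Theta$ into three classes:
\begin{align*}
\Theta_d&=\{\theta:\max\nolimits_iH_i(x^*,\theta)>0\},\\
\Theta_0&=\{\theta\notin\Theta_d:\BR(x^*,\theta)=x^*\},\\
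\Theta_c&=\{\theta\notin\Theta_d:\BR(x^*,\theta)\ne x^*\}.
\end{align*}
Parameters in $\Theta_d$ are detectable at $x^*$. Those in $\Theta_0$, which include $\theta^*$, are harmless. Those in $\Theta_c$ are \emph{confounding}: they look like the truth at $x^*$ but call for different play. Condition \eqref{I} forces $\Theta_0=\{\theta^*\}$ and $\Theta_c=\emptyset$.

Beliefs travel over a directed graph with weights $W=[w_{ij}]$, where $w_{ij}>0$ only if agent $i$ has access to the belief of agent $j$.
\begin{assumption}\label{a:net}
$W$ is row stochastic and primitive, that is, its graph is strongly connected and aperiodic.
\end{assumption}
The Perron--Frobenius theorem gives the following.
\begin{lem}\label{l:mix}
Under Assumption \ref{a:net} there is a positive probability vector $v$ with $v^\top W=v^\top$, and $W^k(i,j)\to v_j$ geometrically fast. If $W$ is doubly stochastic, then $v_j=1/N$.
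\end{lem}

\section{Algorithm Design}
Time is divided into stages of $K=1+N(M+1)$ rounds. At stage $t$, agent $i$ holds a strategy $x_i^{(t)}$ and a belief $\mu_i^{(t)}\in\Delta(\Theta)$.

\begin{alg}[Distributed non-Bayesian learning with unilateral trials]\label{alg}\mbox{}\\
{\bf Input}: step sizes $\alpha_t\in(0,1]$, exponents $\beta_t\in(0,1]$, thresholds $\varepsilon_t\ge0$ and caps $r_t>0$.\\
{\bf Initialize}: any $x^{(1)}\in\X$ and uniform beliefs. For $t=1,2,\dots$, proceed as follows.\\
{\bf Play}: The profile $x^{(t)}$ is played once. Agent $i$ computes
\begin{align}
\lambda_i^{(t)}(\theta)&=\begin{cases}\mu_i^{(t)}(\theta),&\text{if }\mu_i^{(t)}(\theta)\ge\varepsilon_t,\\ \min\{\mu_i^{(t)}(\theta),r_t\},&\text{otherwise},\end{cases}\label{weights}\\
\hat x_i^{(t)}&=\BR_i(x_{-i}^{(t)},\lambda_i^{(t)}),\qquad
p_{i,\theta}^{(t)}=\hat x_i^{(t)}+\lambda_i^{(t)}(\theta)\big(\BR_i(x_{-i}^{(t)},\theta)-\hat x_i^{(t)}\big).\label{trials}
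\end{align}
Taking turns, each agent $i$ plays its $M+1$ \emph{trials} $\hat x_i^{(t)}$ and $p_{i,\theta}^{(t)}$, $\theta\in\Theta$, one per round, while the others play $x_{-i}^{(t)}$.\\
{\bf Belief Update}: Let $\ell_i^{(t)}(\theta)$ be the product of the likelihoods of the $K$ costs that agent $i$ saw in this stage. Normalizing over $\Theta$, set
\begin{equation}\label{belief}
b_i^{(t)}(\theta)\propto\ell_i^{(t)}(\theta)^{\beta_t}\mu_i^{(t)}(\theta),\qquad
\mu_i^{(t+1)}(\theta)\propto\prod_jb_j^{(t)}(\theta)^{w_{ij}}.
\end{equation}
{\bf Strategy Update}:
\begin{equation}\label{strategy}
x_i^{(t+1)}=(1-\alpha_t)x_i^{(t)}+\alpha_t\hat x_i^{(t)}.
\end{equation}
\end{alg}

The basic version has $\varepsilon_t=0$, so that $\lambda_i^{(t)}=\mu_i^{(t)}$. The caps are needed only for the sharp almost sure rate. The algorithm of \cite{HLH} has no trials, takes $\beta_t=\alpha_t$, and uses $\BR_i(x_{-i}^{(t)},\mu_i^{(t+1)})$ in \eqref{strategy}. The next example shows that it must be modified if \eqref{I} is dropped.

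\begin{example}\label{ex}
Let $N=2$, $\X_i=[-2,2]$, $\Theta=\{-1,1\}$, all $w_{ij}=1/2$, and
\[u_i(x,\theta)=(x_i-\theta)^2-(x_{3-i}-\theta)^2,\]
with independent additive standard logistic noise. The equilibrium under $\theta$ is $(\theta,\theta)$, and every assumption of \cite{HLH} except \eqref{I} holds.

Under the algorithm of \cite{HLH}, both agents have the same belief and the same best response, namely the mean of that belief. The gap $g_t=|x_1^{(t)}-x_2^{(t)}|$ thus satisfies $g_{t+1}=(1-\alpha_t)g_t$, which gives $\sum_t\alpha_tg_t\le4$. The logistic log-density is $1$-Lipschitz and $|u_i(x^{(t)},1)-u_i(x^{(t)},-1)|=4g_t$. Hence the log-odds never leave $[-16,16]$. Since $\sum_t\alpha_t=\infty$, every limit point of $x_i^{(t)}$ has absolute value at most $\tanh8<1$. That algorithm therefore misses the true equilibrium on every sample path, from every initial profile.
\end{example}

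\section{Main Results}
We treat the beliefs first, then the strategies, then the identification of the parameter, and finally the rates. Assumptions \ref{a:lik}--\ref{a:net} are in force throughout. Let $\F_t$ be the history before stage $t$. The list $\mathcal P_t$ of the $K$ profiles played in stage $t$ is $\F_t$-measurable. Put
\[h_t(\theta)=\max_i\max_{a\in\mathcal P_t}H_i(a,\theta),\qquad d_t=\max_{a\in\mathcal P_t}\|a-x^*\|.\]
Thus $d_t$ is the error of actual play, trials included.

\subsection{Belief Convergence}
Define
\[\phi_i^{(t)}(\theta)=\log\frac{\mu_i^{(t)}(\theta^*)}{\mu_i^{(t)}(\theta)},\qquad z_i^{(t)}(\theta)=\log\frac{\ell_i^{(t)}(\theta^*)}{\ell_i^{(t)}(\theta)}.\]
Both are almost surely finite by Assumption \ref{a:lik}. Iterating \eqref{belief} gives
\begin{equation}\label{rep}
\phi_i^{(t)}(\theta)=\sum_j\sum_{s<t}W^{t-s}(i,j)\,\beta_sz_j^{(s)}(\theta).
\end{equation}
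Let $\gamma_{ij}(0)=w_{ij}$ and $\gamma_{ij}(k)=W^{k+1}(i,j)-W^k(i,j)$ for $k\ge1$. By Lemma \ref{l:mix}, $\sum_k|\gamma_{ij}(k)|<\infty$ and $\sum_k\gamma_{ij}(k)=v_j$. For real numbers $\psi_s$, summation by parts gives
\begin{equation}\label{abel}
\sum_{s<t}W^{t-s}(i,j)\psi_s=\sum_{k\ge0}\gamma_{ij}(k)\sum_{s<t-k}\psi_s,
\end{equation}
where empty sums are zero.

We also use a standard fact \cite[Sections 12.13--12.14]{Wil}. A square-integrable martingale $Y$ with predictable variation $\langle Y\rangle$ converges almost surely on $\{\langle Y\rangle_\infty<\infty\}$, and $Y_t/\langle Y\rangle_t\to0$ almost surely on the complement.

The next lemma compares the log-belief ratios of all agents with one monotone process.
\begin{lem}\label{l:sandwich}
There are $c>0$ and an integer $k_0$, depending only on $W$, with the following property. For each $\theta$ there are a process $A_t$, zero for $t\le1$, and an almost surely finite random variable $\Xi$ such that for all $i$ and $t$,
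\[A_{t+1}-A_t\ge\beta_th_t(\theta),\qquad cA_{t-k_0}-\Xi\le\phi_i^{(t)}(\theta)\le2A_t+\Xi.\]
Almost surely on $\{A_\infty<\infty\}$, the ratios $\phi_i^{(t)}(\theta)$ converge to a finite limit that does not depend on $i$.
\end{lem}
\begin{proof}
We suppress $\theta$. Put
\[\zeta_j^{(t)}=2\big(1-e^{-z_j^{(t)}/2}\big),\qquad h_{j,t}=1-\prod_{a\in\mathcal P_t}\big(1-H_j(a,\theta)\big).\]
Then $\zeta_j^{(t)}\le z_j^{(t)}$ and $h_t\le\max_jh_{j,t}\le1$. Since $\E[e^{-z_j^{(t)}/2}|\F_t]=1-h_{j,t}$ and $\E[e^{-z_j^{(t)}}|\F_t]=1$,
\begin{equation}\label{moments}
\E[\zeta_j^{(t)}|\F_t]=2h_{j,t},\qquad\E[(\zeta_j^{(t)})^2|\F_t]=8h_{j,t}.
\end{equation}
So $\xi_j^{(t)}=\zeta_j^{(t)}-2h_{j,t}$ is a martingale difference, and $z_j^{(t)}-\xi_j^{(t)}\ge2h_{j,t}\ge0$. Define
\[A_t=\sum_j\sum_{s<t}\beta_s\big(z_j^{(s)}-\xi_j^{(s)}\big),\qquad I_t=\sum_j\sum_{s<t}\beta_sh_{j,s},\qquad Y_{j,t}=\sum_{s<t}\beta_s\xi_j^{(s)}.\]
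The bound on the increments of $A$ follows, and $I_t\le A_t$. Moreover $\langle Y_j\rangle_t\le8I_t$. Hence $\sup_t(|Y_{j,t}|-\eta I_t)<\infty$ almost surely for every $\eta>0$.

Choose $c\in(0,1/2]$ and $k_0$ such that all entries of $W^k$ are at least $2c$ for $k\ge k_0$. Write $z=(z-\xi)+\xi$ in \eqref{rep}. The first part has nonnegative terms, so it lies between $2cA_{t-k_0}$ and $A_t$. Apply \eqref{abel} to the second part and take $\eta$ small. As $I$ is nondecreasing, that part is at most $cI_t+\Xi'$ in absolute value, with $\Xi'$ finite. Both inequalities now follow from $I_t\le A_t$ and $I_t\le A_{t-k_0}+Nk_0$.

If $A_\infty<\infty$, then $I_\infty<\infty$ and each $Y_j$ converges. Thus each series $\sum_s\beta_sz_j^{(s)}$ converges. By \eqref{abel} and dominated convergence, $\phi_i^{(t)}\to\sum_jv_j\sum_s\beta_sz_j^{(s)}$.
\end{proof}

\begin{thm}\label{t:belief}
Almost surely, all $\mu_i^{(t)}$ and all $\lambda_i^{(t)}$ converge to one random belief $\mu$. It satisfies $\mu(\theta^*)>0$, and $\sum_t\beta_th_t(\theta)<\infty$ whenever $\mu(\theta)>0$.
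\end{thm}
\begin{proof}
Fix $\theta$. By Lemma \ref{l:sandwich}, the ratios $\phi_i^{(t)}(\theta)$ have a common finite limit if $A_\infty<\infty$, and all tend to $+\infty$ otherwise. Hence $\mu_i^{(t)}(\theta)=e^{-\phi_i^{(t)}(\theta)}/\sum_{\theta'}e^{-\phi_i^{(t)}(\theta')}$ has a common limit, which is positive at $\theta^*$. A positive limit requires $A_\infty<\infty$, and $A_\infty\ge\sum_t\beta_th_t(\theta)$.

For the weights we adopt, here and below, the standing requirement $\varepsilon_t\to0$ on the input of Algorithm \ref{alg}. If $\mu(\theta)>0$, then $\lambda_i^{(t)}(\theta)=\mu_i^{(t)}(\theta)$ for large $t$. Otherwise $0\le\lambda_i^{(t)}(\theta)\le\mu_i^{(t)}(\theta)\to0$.
\end{proof}
In \cite{HLH}, consensus is derived from \eqref{B} and vanishing tempering. Theorem \ref{t:belief} needs neither.

\subsection{Strategy Convergence}
Fix an agent $i$ and a stage $t$, and drop both indices. Let $U_\theta=u_i(\cdot,x_{-i}^{(t)},\theta)$ and $\pi=\lambda/\sum_\theta\lambda(\theta)$. Define
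\[g_\theta=U_\theta(\hat x)-\min U_\theta,\qquad\delta_\theta=\max\{|U_\theta(p)-U_{\theta^*}(p)|:p\text{ is a trial of agent }i\}.\]
The key inequality says that a response which is poor under a plausible parameter makes the trials informative. Bounding regret by information is familiar from posterior sampling \cite{RV}. Here convexity lets us shorten the trials.
\begin{lem}\label{l:key}
For every $\theta$, we have $\lambda(\theta)g_\theta\le2\delta_\theta+2\sum_{\theta'}\pi(\theta')\delta_{\theta'}$.
\end{lem}
\begin{proof}
Convexity and \eqref{trials} give $\lambda(\theta)g_\theta\le U_\theta(\hat x)-U_\theta(p_\theta)$. The function $\bar U=\sum_{\theta'}\pi(\theta')U_{\theta'}$ is minimized at $\hat x$, so $0\le\bar U(p_\theta)-\bar U(\hat x)$. Add the two inequalities, and note that $|\bar U-U_\theta|\le\delta_\theta+\sum_{\theta'}\pi(\theta')\delta_{\theta'}$ at both $\hat x$ and $p_\theta$.
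\end{proof}

Let $\nu_t$ be the largest distance, over all agents $i$, between a trial of agent $i$ at stage $t$ and the true best response $\BR_i(x_{-i}^{(t)},\theta^*)$.
\begin{lem}\label{l:br}
Almost surely, $\sum_t\beta_t\mathbf 1\{\nu_t>\eta\}<\infty$ for every $\eta>0$. In particular, $\nu_t\to0$ if $\beta_t$ is constant.
\end{lem}
\begin{proof}
Fix $\eta$ and a sample path on which Theorem \ref{t:belief} holds. Let $S\ni\theta^*$ be the support of $\mu$. By compactness and uniqueness of best responses, there is $\eta_1>0$ such that $g_\theta\le\eta_1$ implies $\|\hat x_i^{(t)}-\BR_i(x_{-i}^{(t)},\theta)\|\le\eta/2$.

The weights $\lambda$ and $\pi$ tend to $\mu$, and the $\delta_\theta$ are uniformly bounded. By Lemma \ref{l:key} and \eqref{modulus}, there are therefore $t_0$ and $\eta_2>0$ with this property: if $t\ge t_0$ and $\sum_{\theta\in S}h_t(\theta)\le\eta_2$, then $g_\theta\le\eta_1$ for all agents and all $\theta\in S$.

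At such a stage, $\hat x_i^{(t)}$ is within $\eta/2$ of the true best response. Also $\|p_{i,\theta}^{(t)}-\hat x_i^{(t)}\|\le\eta/2$ for $\theta\in S$. After increasing $t_0$, the same holds for $\theta\notin S$, because $\lambda_i^{(t)}(\theta)\to0$. Thus $\nu_t\le\eta$ at such a stage, and
\[\sum_{t\ge t_0}\beta_t\mathbf 1\{\nu_t>\eta\}\le\eta_2^{-1}\sum_{\theta\in S}\sum_t\beta_th_t(\theta)<\infty.\qedhere\]
\end{proof}

So the agents learn to respond as if they knew $\theta^*$, whether or not they identify it and whether or not play converges. Convergence then needs only an assumption on the complete-information dynamics
\begin{equation}\label{ode}
\dot x=\BR(x,\theta^*)-x.
\end{equation}
\begin{assumption}\label{a:stab}
For every $\eta>0$ there is $T>0$ such that every solution $x:[0,T]\to\X$ of \eqref{ode} satisfies $\|x(T)-x^*\|\le\eta$.
\end{assumption}
This holds when $x^*$ is globally asymptotically stable. It is Assumption 6 of \cite{HLH} for the true game, with uniformity in the initial point made explicit. That paper states only convergence of each solution, but the stochastic approximation lemma it applies concerns asymptotically stable equilibria.

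\begin{thm}\label{t:strategy}
Let Assumptions \ref{a:lik}--\ref{a:stab} hold. Suppose that $\varepsilon_t\to0$, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\alpha_t\le\beta_t$. Then $d_t\to0$ almost surely.
\end{thm}
\begin{proof}
We use the usual ODE argument \cite{Ben}. With $F(x)=\BR(x,\theta^*)-x$, the update reads $x^{(t+1)}=x^{(t)}+\alpha_t(F(x^{(t)})+\psi_t)$, where $\|\psi_t\|\le\sqrt N\nu_t$. Let $\tau_t=\sum_{s<t}\alpha_s$, and let $\bar x$ be the piecewise linear path with $\bar x(\tau_t)=x^{(t)}$. This path is Lipschitz.

Fix $\eta$, and take $T$ from Assumption \ref{a:stab}. Consider the sum of $\alpha_s\nu_s$ over the steps that meet $[\tau_t-T,\tau_t]$. The $\nu_s$ are bounded and $\alpha_s\le\beta_s$. By Lemma \ref{l:br}, this sum is at most $\eta'(T+2)+o(1)$ for every $\eta'>0$, so it tends to zero.

By the Arzel\`a--Ascoli theorem, every subsequence of the paths $\bar x(\tau_t-T+\cdot)$ on $[0,T]$ has a uniformly convergent subsequence. The limit solves \eqref{ode} in integral form, since $F$ is uniformly continuous, $\alpha_t\to0$, and the accumulated errors vanish. Hence $\limsup_t\|x^{(t)}-x^*\|\le\eta$. This proves $x^{(t)}\to x^*$.

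Now $x^{(t)}$ and $\lambda_i^{(t)}$ converge, so $\nu_t$ converges by continuity. Its limit is zero, by Lemma \ref{l:br} and $\sum_t\beta_t=\infty$. All trials of agent $i$ therefore tend to $\BR_i(x^*_{-i},\theta^*)=x_i^*$.
\end{proof}

\subsection{Convergence to the True Parameter}
Let $\Gamma_T=K\sum_{t\le T}\beta_t$. This is the total exponent that an agent has applied to its observations, and it plays the role of $\sum_{t\le T}\alpha_t$ in \cite{HLH}.
\begin{thm}\label{t:true}
Under the hypotheses of Theorem \ref{t:strategy}, the following hold almost surely.
\begin{enumerate}
\item[(a)] The belief $\mu$ is supported on $\Theta_0$. In particular, $\mu_i^{(t)}(\theta^*)\to1$ if $\Theta_0=\{\theta^*\}$.
\item[(b)] If $\sup_{j,x}\int f_j(y|x,\theta^*)\log^2\frac{f_j(y|x,\theta^*)}{f_j(y|x,\theta)}\,dy<\infty$, then for every $i$,
\[\lim_{T\to\infty}\frac1{\Gamma_T}\log\frac{\mu_i^{(T+1)}(\theta^*)}{\mu_i^{(T+1)}(\theta)}=\sum_jv_jD_j(x^*,\theta).\]
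\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\mu(\theta)>0$. We have $h_t(\theta)\to\max_iH_i(x^*,\theta)$ and $\sum_t\beta_th_t(\theta)<\infty$, so $\theta\notin\Theta_d$. Passing to the limit in \eqref{trials} gives $\mu(\theta)(\BR_i(x^*_{-i},\theta)-x_i^*)=0$ for all $i$. Hence $\theta\in\Theta_0$.

(b) First, $D_j(\cdot,\theta)$ is continuous. Indeed, truncating the log-likelihood ratio to $[-R,R]$ changes its mean by at most $C/R$, uniformly in $x$. The truncated mean is continuous by Scheff\'e's lemma and dominated convergence. Theorem \ref{t:strategy} now gives $\E[z_j^{(t)}|\F_t]\to KD_j(x^*,\theta)$.

The $z_j^{(t)}$ have bounded second moments, and $\sum_t\beta_t^2/\Gamma_t^2\le\sum_t\beta_t/\Gamma_t^2<\infty$. So the martingale $\sum_t\beta_t(z_j^{(t)}-\E[z_j^{(t)}|\F_t])/\Gamma_t$ converges. By Kronecker's lemma and weighted averaging,
\[\Gamma_T^{-1}\sum_{t\le T}\beta_tz_j^{(t)}\to D_j(x^*,\theta).\]
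Since $\Gamma_{T-k}/\Gamma_T\to1$, the quantities $\Gamma_T^{-1}\sum_{t\le T-k}\beta_tz_j^{(t)}$ have the same limit for each fixed $k$. They are also bounded uniformly in $k$ and $T$. The claim follows from \eqref{rep}, \eqref{abel} and dominated convergence.
\end{proof}

\begin{remark}
For doubly stochastic $W$, the limit in (b) is the exponent of \cite[Theorem 3]{HLH}. With $\beta_t=1$, $\Gamma_T$ is the number of rounds played. Part (a) identifies $\theta^*$ whenever no other parameter has $x^*$ as an equilibrium, even if all parameters produce the same cost distributions at $x^*$. Example \ref{ex} is such a case.
\end{remark}

\subsection{Optimal Convergence Rates}
Rates require a quantitative form of convexity and stability.
\begin{assumption}\label{a:reg}
(a) Each $u_i$ is $m$-strongly convex in $x_i$ for some $m>0$, the gradient $\nabla_{x_i}u_i$ exists and is continuous in $x$, and all realized costs have variance at most $\sigma^2$.

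(b) There are a norm $|\cdot|$, $\bar\alpha\in(0,1]$ and $\rho\in[0,1)$ such that, for all $x\in\X$ and $\pi_1,\dots,\pi_N\in\Delta(\Theta_0)$,
\[\big|(1-\bar\alpha)x+\bar\alpha\big(\BR_i(x_{-i},\pi_i)\big)_i-x^*\big|\le\rho|x-x^*|.\]
\end{assumption}
If $\Theta_0=\{\theta^*\}$, part (b) concerns only the true game. Example \ref{ex} satisfies it with $\bar\alpha=1$ and $\rho=0$.

We record two consequences of (a). If $b$ and $b'$ minimize differentiable $m$-strongly convex functions $U$ and $U'$ on $\X_i$, their optimality conditions give
\begin{equation}\label{sens}
m\|b-b'\|\le\|\nabla U(b')-\nabla U'(b')\|.
\end{equation}
In particular, (b) holds with $\bar\alpha=1$ and $|x|=\max_i\|x_i\|$ under the usual diagonal dominance condition, that $\nabla_{x_i}u_i$ be $\rho m$-Lipschitz in $x_{-i}$ for this norm.

Next, let $f,u$ and $f^*,u^*$ be the density and mean of $y_i$ at $x$ under $\theta$ and $\theta^*$. The Cauchy--Schwarz inequality gives
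\[|u-u^*|=\Big|\int(y-u^*)(\sqrt f+\sqrt{f^*})(\sqrt f-\sqrt{f^*})\,dy\Big|\le(2\sigma+|u-u^*|)\sqrt{2H_i(x,\theta)}.\]
The costs are bounded, so
\begin{equation}\label{hell}
\delta_\theta\le C\sqrt{h_t(\theta)}.
\end{equation}

Put $e_t=|x^{(t)}-x^*|$, $\kappa=(1-\rho)/\bar\alpha$ and $\omega_t=\max_i\pi_i^{(t)}(\Theta\setminus\Theta_0)$, where $\pi_i^{(t)}$ is the normalization of $\lambda_i^{(t)}$.
\begin{lem}\label{l:local}
Under Assumption \ref{a:reg} there are deterministic $C,c_1,\eta_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\|\BR(x^{(t)},\theta^*)-x^*\|\le Ce_t$ and $d_t\le C(e_t+\omega_t)$. If $\alpha_t\le\bar\alpha$, then
\begin{equation}\label{rec}
e_{t+1}\le(1-\kappa\alpha_t)e_t+C\alpha_t\min\big\{\omega_t,\|\hat x^{(t)}-\BR(x^{(t)},\theta^*)\|\big\}.
\end{equation}
\item[(ii)] Call stage $t$ \emph{close} if $x^{(t)}$ and $\hat x^{(t)}$ are within $\eta_0$ of $x^*$. For each $\theta\notin\Theta_0$ there is an agent $i(\theta)$ such that $h_t(\theta)\ge c_1\lambda_{i(\theta)}^{(t)}(\theta)^2$ at all close stages. For $\theta\in\Theta_d$, we have $h_t(\theta)\ge c_1$ at these stages.
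\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\tilde x$ be any profile of best responses to $x^{(t)}$ under beliefs in $\Delta(\Theta_0)$. Assumption \ref{a:reg}(b) and the triangle inequality give $\|\tilde x-x^*\|\le Ce_t$. For $\alpha_t\le\bar\alpha$, convexity of the norm gives
\[|(1-\alpha_t)x^{(t)}+\alpha_t\tilde x-x^*|\le(1-\kappa\alpha_t)e_t.\]
Therefore $e_{t+1}\le(1-\kappa\alpha_t)e_t+C\alpha_t\|\hat x^{(t)}-\tilde x\|$. One choice is $\tilde x=\BR(x^{(t)},\theta^*)$. Another uses the beliefs $\pi_i^{(t)}$ conditioned on $\Theta_0$, and then $\|\hat x^{(t)}-\tilde x\|\le C\omega_t$ by \eqref{sens}. This proves \eqref{rec} and $\|\hat x^{(t)}-x^*\|\le C(e_t+\omega_t)$.

For $\theta\in\Theta_0$, the trial $p_{i,\theta}^{(t)}$ lies between $\hat x_i^{(t)}$ and a point within $Ce_t$ of $x_i^*$. For other $\theta$, it is within $C\lambda_i^{(t)}(\theta)\le C\omega_t$ of $\hat x_i^{(t)}$. The bound on $d_t$ follows.

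(ii) For $\theta\in\Theta_d$, use the continuity of $H_i$ and $\lambda\le1$. For $\theta\in\Theta_c$, choose $i=i(\theta)$ with
\[G=u_i(x^*,\theta)-\min_{x_i}u_i(x_i,x^*_{-i},\theta)>0.\]
Use the notation of Lemma \ref{l:key}, and let $b=\BR_i(x_{-i}^{(t)},\theta)$. Convexity of $U_\theta$ and $U_{\theta^*}$ gives
\[2\delta_\theta\ge[U_\theta(\hat x)-U_\theta(p_\theta)]+[U_{\theta^*}(p_\theta)-U_{\theta^*}(\hat x)]\ge\lambda(\theta)\big[g_\theta+\langle\nabla U_{\theta^*}(\hat x),b-\hat x\rangle\big].\]
The last bracket is a continuous function of $(x^{(t)},\hat x^{(t)})$. At $(x^*,x^*)$ it is at least $G$, because $x_i^*$ minimizes the true cost. For small $\eta_0$ it is thus at least $G/2$ at every close stage. Now apply \eqref{hell}.
\end{proof}

\begin{thm}\label{t:as}
Let Assumptions \ref{a:lik}--\ref{a:net} and \ref{a:reg} hold. Take $\beta_t=1$, $\sum_t\alpha_t=\infty$, and $\alpha_t\le\bar\alpha$ for large $t$. Suppose that
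\[r_t\le t^{-1/2},\qquad R_t:=\sum_{s\le t}r_s^2\to\infty,\qquad r_t/r_{t+1}=1+o(\alpha_t),\qquad\varepsilon_t=1/R_t.\]
Then $d_t=O(r_t)$ almost surely. If $\Theta_c=\emptyset$, then also $d_t=O(\exp(-c_2\sum_{s<t}\alpha_s))$ almost surely, for a deterministic $c_2>0$. For constant steps this rate is geometric.
\end{thm}
\begin{proof}
In this proof $C$ may depend on the sample path. Lemma \ref{l:br} gives $\nu_t\to0$. Then $e_t\to0$ by \eqref{rec}, and all late stages are close.

{\bf Step 1}: Every $\theta\notin\Theta_0$ eventually stays below the threshold.
Fix such a $\theta$, let $i=i(\theta)$, and take $A_t$ from Lemma \ref{l:sandwich}. At a late stage $t$ there are two cases.
\begin{itemize}
\item If $\mu_i^{(t)}(\theta)\ge r_t$, then $\lambda_i^{(t)}(\theta)\ge r_t$. Lemma \ref{l:local}(ii) gives $A_{t+1}\ge A_t+c_1r_t^2$.
\item If $\mu_i^{(t)}(\theta)<r_t$, then $\phi_i^{(t)}(\theta)\ge\frac12\log t-C$, because $\mu_i^{(t)}(\theta^*)$ stays away from zero. The upper bound of Lemma \ref{l:sandwich} and $R_t\le1+\log t$ give $A_{t+1}\ge A_t\ge R_t/4-C$.
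\end{itemize}
By induction, $A_{t+1}\ge c_3R_t-C$ with $c_3=\min\{c_1,1/4\}$. The increments of $R$ are at most one. So the lower bound of Lemma \ref{l:sandwich} gives, for every agent $j$,
\[\mu_j^{(t)}(\theta)\le e^{-\phi_j^{(t)}(\theta)}\le Ce^{-cc_3R_t}.\]
This is eventually smaller than $\varepsilon_t$, and then $\lambda_j^{(t)}(\theta)\le r_t$. As $\sum_\theta\lambda_j^{(t)}(\theta)\to1$, we obtain $\omega_t=O(r_t)$.

If $\Theta_c=\emptyset$, Lemma \ref{l:local}(ii) gives $A_t\ge c_1t-C$ for every $\theta\notin\Theta_0$. In that case $\omega_t=O(e^{-cc_1t})$ as well.

{\bf Step 2}: From weights to strategies.
Suppose that $\omega_t=O(q_t)$ and $q_t/q_{t+1}\le1+\kappa\alpha_t/2$ for large $t$. Then \eqref{rec} yields
\[e_{t+1}/q_{t+1}\le(1-\kappa\alpha_t/2)\,e_t/q_t+C\alpha_t.\]
Hence $e_t/q_t$ is bounded, and $d_t=O(q_t)$. Take $q_t=r_t$ for the first claim. For the second, take $q_t=\exp(-c_2\sum_{s<t}\alpha_s)$ with $c_2=\min\{cc_1,\kappa/4\}$.
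\end{proof}

For instance, $\alpha_t=t^{-1/2}$, $\beta_t=1$ and $r_t=(t\log(t+2))^{-1/2}$ are admissible in Theorems \ref{t:strategy}--\ref{t:as} and use no knowledge of the game. The implied constants in Theorem \ref{t:as} are random. A different tuning, with constant tempering, controls the expected error.

\begin{thm}\label{t:mean}
Let Assumptions \ref{a:lik}--\ref{a:net} and \ref{a:reg} and condition \eqref{B} hold. Take $\varepsilon_t=0$, $\alpha_t=\alpha\le\bar\alpha$ and $\beta_t=\beta<1/4$. Then $\E\sum_{t\le T}d_t^2=O(\log T)$. If $\Theta_c=\emptyset$, the bound is $O(1)$.
\end{thm}
\begin{proof}
Let $\bar\phi_t(\theta)=\beta\sum_{s<t}\sum_jv_jz_j^{(s)}(\theta)$, $J_t(\theta)=\sum_{s<t}h_s(\theta)$ and $\underline v=\min_jv_j$. By \eqref{rep}, \eqref{B} and Lemma \ref{l:mix}, $|\phi_i^{(t)}-\bar\phi_t|\le C$. In particular, $\mu_j^{(t)}\le C\mu_i^{(t)}$ for all $i,j$. Jensen's inequality gives
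\[\E\big[e^{-\sum_jv_jz_j^{(t)}/2}\,\big|\,\F_t\big]\le1-\sum_jv_jh_{j,t}\le e^{-\underline vh_t}.\]
So $V_t(\theta)=\exp(\underline vJ_t(\theta)-\bar\phi_t(\theta)/(2\beta))$ is a positive supermartingale with $V_1=1$, and $\PP(\sup_tV_t>y)\le1/y$. Since $4\beta<1$, the variable $Q=\max_\theta\sup_tV_t(\theta)^{2\beta}\ge1$ has $\E Q^2<\infty$. With $c_4=2\beta\underline v$, we obtain
\begin{equation}\label{Q}
\mu_i^{(t)}(\theta)\le e^{-\phi_i^{(t)}(\theta)}\le CQe^{-c_4J_t(\theta)},\qquad\sum_te^{-2\phi_i^{(t)}(\theta)}h_t(\theta)\le CQ^2.
\end{equation}
The second bound follows from the first because $h_t=J_{t+1}-J_t\le1$.

We next count the stages that are not close. Strong convexity, Lemma \ref{l:key} at $\theta^*$, and \eqref{hell} give
\[\tfrac m2\|\hat x_i^{(t)}-\BR_i(x_{-i}^{(t)},\theta^*)\|^2\le g_{\theta^*}\le C\sum_\theta e^{-\phi_i^{(t)}(\theta)}\sqrt{h_t(\theta)}.\]
By \eqref{Q}, $\sum_t\|\hat x^{(t)}-\BR(x^{(t)},\theta^*)\|^4\le CQ^2$. Applying Young's convolution inequality to \eqref{rec} gives $\sum_te_t^4\le CQ^2$, and hence $\sum_t\|\hat x^{(t)}-x^*\|^4\le CQ^2$. So at most $CQ^2$ stages are not close.

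Fix $\theta\notin\Theta_0$ and an agent $j$, and split $\sum_{t\le T}\mu_j^{(t)}(\theta)^2$ into three parts. Stages that are not close contribute at most $CQ^2$. Stages with $c_4J_t(\theta)>\log(QT)$ contribute at most $C$, by \eqref{Q}. At the remaining stages, $\mu_j^{(t)}(\theta)^2\le Ch_t(\theta)$ by Lemma \ref{l:local}(ii), and these $h_t(\theta)$ sum to at most $1+c_4^{-1}\log(QT)$. Thus
\[\sum_{t\le T}\omega_t^2\le C(Q^2+\log T).\]
If $\Theta_c=\emptyset$, then $h_t(\theta)\ge c_1$ at close stages, and \eqref{Q} gives $\sum_t\omega_t^2\le CQ^2$. Finally, Lemma \ref{l:local}(i) and Young's inequality give $\sum_{t\le T}d_t^2\le C(1+\sum_{t\le T}\omega_t^2)$. Take expectations.
\end{proof}

We now show that these rates cannot be improved in the presence of a confounding parameter. A \emph{procedure} chooses the profile $a_n$ of round $n$ as a measurable function of a random seed and the past costs of \emph{all} agents. It may use every $u_i$ and $f_i$. We write $\PP_\theta$ for its law under $\theta$.
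\begin{assumption}\label{a:conf}
Under each parameter, the agents' costs in a round are independent given the profile and the past. There is $\theta'\in\Theta_c$ with $H_i(x,\theta')\le C\|x-x^*\|^2$ for all $i$ and $x$.
\end{assumption}
The inequality holds for every $\theta'\in\Theta_c$ when the costs are Lipschitz and the noise is additive Gaussian or logistic with a fixed scale. Example \ref{ex} is an instance. Part (a) below adapts the Hellinger criterion for absolute continuity \cite{KLS}. Part (b) adapts the change-of-measure argument of \cite{LR}.

\begin{thm}\label{t:lower}
Let Assumptions \ref{a:lik}, \ref{a:cvx} and \ref{a:conf} hold, and let $\mathcal E$ be the set of equilibria under $\theta'$. Every procedure has the following properties.
\begin{enumerate}
\item[(a)] If $\operatorname{dist}(a_n,\mathcal E)\to0$ almost surely under $\theta'$, then $\sum_n\|a_n-x^*\|^2=\infty$ almost surely under $\theta^*$.
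\item[(b)] Suppose that \eqref{B} holds and $\E_{\theta'}\sum_{n\le T}\operatorname{dist}(a_n,\mathcal E)^2=O(\sqrt T)$. Then $G_T=\E_{\theta^*}\sum_{n\le T}\|a_n-x^*\|^2$ satisfies $\liminf_TG_T/\log T>0$.
\end{enumerate}
\end{thm}
\begin{proof}
The set $\mathcal E$ is closed and does not contain $x^*$. Let $2\eta=\operatorname{dist}(x^*,\mathcal E)>0$. Let $z_n$ be the log-likelihood ratio of $\theta^*$ against $\theta'$ for all costs of round $n$, and let $\zeta_n=2(1-e^{-z_n/2})$. As in \eqref{moments}, its first two conditional moments under $\theta^*$ are $2\bar h_n$ and $8\bar h_n$, where
\[\bar h_n=1-\prod_i\big(1-H_i(a_n,\theta')\big)\le C\|a_n-x^*\|^2.\]

(a) Let $\Omega_0=\{\sum_n\|a_n-x^*\|^2<\infty\}$. The hypothesis gives $\PP_{\theta'}(\Omega_0)=0$. Under $\theta^*$, almost surely on $\Omega_0$, the series $\sum_n\zeta_n$ converges by martingale convergence. The series $\sum_n\zeta_n^2$ converges too, since its terms are nonnegative with summable conditional means. As $z_n=\zeta_n+O(\zeta_n^2)$ when $\zeta_n\to0$, the series $\sum_nz_n$ converges.

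The likelihood ratio $\Lambda_n=\exp(-\sum_{k\le n}z_k)$ therefore has a positive limit $\Lambda_\infty$ on $\Omega_0$. This limit is the density of the absolutely continuous part of $\PP_{\theta'}$ with respect to $\PP_{\theta^*}$ \cite[Theorem 4.3.5]{Dur}. Hence $0=\PP_{\theta'}(\Omega_0)\ge\E_{\theta^*}[\Lambda_\infty\mathbf 1_{\Omega_0}]$, which forces $\PP_{\theta^*}(\Omega_0)=0$.

(b) Under \eqref{B} we have $z_n+e^{-z_n}-1\le C\zeta_n^2$, so $\E_{\theta^*}z_n\le C\E_{\theta^*}\bar h_n$. The divergence between the laws of the first $T$ rounds is thus at most $CG_T$.

Let $B_T$ be the event that at least $T/2$ of these rounds have $\|a_n-x^*\|>\eta$. Markov's inequality gives $\PP_{\theta^*}(B_T)\le CG_T/T$ and $\PP_{\theta'}(B_T^c)\le CT^{-1/2}$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $P(B)+P'(B^c)\ge\frac12e^{-D_{KL}(P\|P')}$. Consequently
\[e^{-CG_T}\le C\big(G_T/T+T^{-1/2}\big).\]
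Either $G_T\ge\sqrt T$, or $e^{-CG_T}\le CT^{-1/2}$. Both cases give the claim.
\end{proof}

\begin{cor}\label{c:iff}
Let Assumptions \ref{a:lik}--\ref{a:net} and \ref{a:conf} hold, and let Assumption \ref{a:reg} hold whichever parameter is true. Let $q_n>0$ be nonincreasing with $q_n/q_{n+1}\to1$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some procedure converges almost surely to the true equilibrium under every parameter, and satisfies $\|a_n-x^*\|=O(q_n)$ almost surely under $\theta^*$.
\item[(ii)] $\sum_nq_n^2=\infty$.
\end{enumerate}
When (ii) holds, Algorithm \ref{alg} attains this rate under every parameter.
\end{cor}
\begin{proof}
Theorem \ref{t:lower}(a) shows that (i) implies (ii). Conversely, take a constant step that is small enough for all parameters, and let $r_t=\min\{q_{Kt},t^{-1/2}\}$. Then $r_t/r_{t+1}\to1$. Monotonicity gives $\sum_tq_{Kt}^2=\infty$. By Cauchy condensation,
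\[\sum_k2^kr_{2^k}^2=\sum_k\min\{2^kq_{K2^k}^2,1\}=\infty,\]
so $\sum_tr_t^2=\infty$. Theorem \ref{t:as} applies, and $r_t\le q_n$ for every round $n$ of stage $t$.
\end{proof}
For example, the rate $(n\log n)^{-1/2}$ is attained by a distributed rule. The rate $(n\log^{1+\eta}n)^{-1/2}$, $\eta>0$, is out of reach even for a central platform.

\section{Conclusion}
Short unilateral trials make identifiability unnecessary for distributed learning of a Nash equilibrium in convex games, and they preserve the known decay exponent of wrong beliefs. Under the regularity conditions of Section 4.4, the attainable speed depends on whether a confounding parameter exists. If none does, convergence is geometric. If one does, the attainable regular almost sure rates are exactly those that are not square summable, and the optimal expected cumulative squared error is logarithmic. We have not optimized the dependence of the constants on $N$ and $M$, and infinite parameter sets are not covered.

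\end{document}
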